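# Optimal node selection for incremental decentralized consensus optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex decentralized consensus optimization when each iteration selects one node and only its neighborhood communicates. For every connected network with $m$ nodes, we determine the number of iterations needed under the best node selection strategy, up to powers of $\log m$. It is $\gamma+\Lambda\sqrt{LR^2/\epsilon}$, where $\gamma$ is the connected domination number and $\Lambda$ measures how many neighborhoods are needed to estimate a mean of vectors. The upper bound is attained by a randomized incremental method. The lower bound holds for all linear-span methods, with unlimited message sizes and local computation, and uses a new hard function defined on tensor powers. The same arguments determine the complexity of convex finite-sum minimization under every sampling law. We also show that the time needed to reach sets of nodes, on which the usual lower bounds rest, can underestimate the complexity by a power of $m$. On square lattices, every fixed importance sampling distribution is suboptimal by a factor of nearly $\sqrt m$.

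**Keywords:** Decentralized consensus optimization; node selection; importance sampling; variance reduction; lower complexity bound.

**Mathematics Subject Classification 2020:** 90C25, 90C60, 68W15

## 1. Introduction

We consider the decentralized consensus optimization (DCO) problem

$$\min_{x\in\mathbb R^n} f(x):=\frac1m\sum_{i=1}^m f_i(x) \tag{1.1}$$

on a connected undirected graph $G$ with node set $V=\{1,\dots,m\}$, $m\ge2$. Node $i$ holds a convex function $f_i$ with $L$-Lipschitz gradient. We assume that $f$ has a minimizer $x^*$ with $\|x^*\|\le R$, and put $f^*=f(x^*)$. We write $G_i$ for the set consisting of $i$ and its neighbors, and $G_U=\bigcup_{i\in U}G_i$. The connected domination number $\gamma$ is the least size of a connected set $U$ with $G_U=V$. Logarithms are to base 2, and implied constants are absolute.

Synchronizing a whole network in every iteration exposes a method to delays and failures. To limit this exposure, Chen, Chen and Ye [5] introduced the randomized incremental primal-dual (RIPD) method. Each iteration draws a node $i$ from a fixed distribution $p$, and only $G_i$ communicates. They gave an $O(1/\epsilon)$ iteration bound and compared uniform sampling with importance sampling. This leaves a basic question: how few such iterations suffice on a given network, and how should the nodes be selected?

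We pose the question in the standard linear-span model [11, 16]. Node $j$ has a subspace $\mathcal M_j\subseteq\mathbb R^n$, initially $\{0\}$.

- A *local step* at $j$ adds to $\mathcal M_j$ the gradient or a proximal point of $f_j$ at a point of $\mathcal M_j$. Any finite number of local steps may be taken at any moment.
- An *exchange* in $S\subseteq V$ replaces each $\mathcal M_j$, $j\in S$, by $\sum_{k\in S}\mathcal M_k$.
- An *iteration* selects a node $i$ and performs at most two exchanges in $G_i$. RIPD uses one, and two allow a query and its reply.

The selection may be random and adaptive. At termination, node $j$ outputs some $\hat x_j\in\mathcal M_j$. Let $N(G,\epsilon)$ be the least worst-case expected number of iterations of a method that guarantees

$$\mathbb E\Big[\max_{j\in V} f(\hat x_j)-f^*\Big]\le\epsilon \tag{1.2}$$

for every $n$ and all admissible $f_1,\dots,f_m$.

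Our contributions are twofold. First, we determine $N(G,\epsilon)$ for every graph, up to powers of $\log m$, and give a method that attains it. We do the same for server-based sampling with an arbitrary prescribed law.

Second, we introduce a lower bound technique that applies to overlapping neighborhoods. Earlier bounds place the links of a chain function on sets of nodes and count the time needed to reach these sets. In our function, each link can be crossed only by estimating a mean of vectors spread over the network. We exhibit networks on which estimation is polynomially harder than reaching sets.

Section 2 discusses earlier work. Section 3 presents the method and the main results. Section 4 proves the general upper and lower bounds, Sec. 5 treats particular networks, and Sec. 6 concludes.

## 2. Related Work

For synchronous DCO, lower bounds on communication rounds were obtained in [2, 16] by splitting Nesterov's chain function [13] between two groups of nodes. The same device underlies recent bounds such as [21]. Time complexity under bandwidth limits is studied in [18]. These works do not count individual neighborhood activations.

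RIPD is closely related to the stochastic primal-dual method of [4]. Deterministic dual updates at several rates are analyzed in [22]. Accelerated methods with random edge activations were developed in [7, 9, 12], and token methods in [8]. The guarantees of the edge-activated methods depend on spectral quantities. On a square lattice, they give about $m^{3/2}$ activations times the square root of the condition number. Accelerated gradient descent with exact aggregation along a tree needs $O(\gamma\sqrt{LR^2/\epsilon})$ iterations, and $\gamma=\Theta(m)$ on a lattice. We show that the optimal coefficient there is about $\sqrt m$.

For a server that contacts one node at a time, the complexity $m+\sqrt{mLR^2/\epsilon}$ is known up to logarithms [1, 11, 20]. Upper bounds for general sampling laws appear in [14]. Worst-case mean estimation from a sample with a known law was studied in [6], and the index $\Lambda$ is built from a quantity of that kind.

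Our method borrows the momentum of Katyusha [1], its loopless form [10], nested reference points [23], and the debiasing device of [15]. The analysis uses ball growing as in [3]. The lower bound uses the creation operators on the full Fock space, familiar from free probability [19]. To our knowledge, neither this hard function nor matching bounds for every network in the model of [5] have appeared before.

## 3. Proposed Randomized Multilevel Method

A *unit family* is a list $v=(v_1,\dots,v_m)$ of vectors in a Euclidean space with $\frac1m\sum_i\|v_i\|^2\le1$. Its mean is $\bar v=\frac1m\sum_iv_i$. For $S\subseteq V$, put $E_S(v)=\operatorname{span}\{v_i:i\in S\}$.

**Definition 3.1.** Let $\bar v\neq0$. A set $S$ *sees* $v$ if $\operatorname{dist}(\bar v,E_S(v))\le\|\bar v\|/2$, and is *blind* otherwise. Let $\tau(v)$ be the least size of a connected set $U$ such that $G_U$ sees $v$. The *estimation index* of $G$ is

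$$\Lambda=\sup\{\|\bar v\|\,\tau(v):\ v\text{ a unit family with }\bar v\ne0\}. \tag{3.1}$$

Clearly $\tau(v)\le\gamma$ and $1\le\Lambda\le\gamma$.

The method is run by a root node $r$, which learns about the other nodes through probes. A *probe* consists of a random vector $w\in\mathbb R^m$, independent of the data, and a communication procedure. Given two points $x,x'$ at $r$, it returns to $r$ the vector

$$\frac1m\sum_{i=1}^m w_i\big(\nabla f_i(x)-\nabla f_i(x')\big). \tag{3.2}$$

Its *cost* is its expected number of iterations. It is *unbiased* if $\mathbb Ew=\mathbf 1$. It has *error at most* $\sigma$ if $\mathbb E\|\frac1m\sum_iw_iv_i-\bar v\|^2\le\sigma^2$ for every unit family $v$. All our probes take finitely many values, and the nodes draw them from a shared seed.

If $U$ is connected, $r\in U$, and $w$ is supported on $G_U$, then (3.2) takes $2|U|$ iterations. We first select the nodes of a spanning tree of $U$ from the root downward, to distribute $x$ and $x'$. We then select them in reverse order, to add up the replies. Each node of $G_U\setminus U$ replies to one designated neighbor in $U$. In the same way, an exact gradient of $f$ or a broadcast from $r$ takes $O(\gamma)$ iterations.

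**Proposition 3.1.** *There is a root $r$ such that, for every $\sigma\in(0,1]$, some unbiased probe has error at most $\sigma$ and cost $O(\Lambda\log m/\sigma)$.*

Let $\mathcal D_j(x,x')$ denote the output (3.2) of a fresh, independent call of this probe with $\sigma_j=2^{-j-3}$. Let $J$ be the least nonnegative integer with $2^J\Lambda\log m\ge\gamma$, and let $\pi=\sum_{j=0}^J2^{-j}$. Starting from $\Gamma_0=1/((J+1)L)$, set

$$\rho_t=\min\Big\{2^{-J-1},\frac1{(J+1)\sqrt{2L\Gamma_t}}\Big\},\qquad \Gamma_{t+1}=\frac{\Gamma_t}{1-\rho_t}, \tag{3.3}$$

$$a_t=(J+1)\rho_t\Gamma_{t+1},\qquad \alpha_t=\frac{(J+1)\rho_t}{\pi},\qquad \lambda_{t,j}=\frac{2^{-j}-\rho_t}{\pi}. \tag{3.4}$$

Note that $\alpha_t+\sum_j\lambda_{t,j}=1$. Let $T$ be the first index with $(J+1)\Gamma_T\ge R^2/\epsilon$.

The root keeps reference points $x_0,\dots,x_J$, and renews $x_j$ with probability $2^{-j}$ in each step. For $1\le j\le J$, the vector $h_j$ is a stored estimate of $\nabla f(x_{j-1})-\nabla f(x_j)$.

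**Algorithm 1.** Randomized multilevel method

Initialize $z=x_0=\dots=x_J=0$, $h_0=\dots=h_J=0$ and $h_{J+1}=\nabla f(0)$. For $t=0,\dots,T-1$:

1. Set $y=x_{-1}=\alpha_tz+\sum_{j=0}^J\lambda_{t,j}x_j$.
2. For $0\le j\le J$, independently draw $\chi_j\in\{0,1\}$ with mean $2^{-j}$. If $\chi_j=1$, compute $\hat h_j=\mathcal D_j(x_{j-1},x_j)$. Set
$$g=h_{J+1}+\sum_{j=0}^J\big[h_j+2^j\chi_j(\hat h_j-h_j)\big].$$
3. Set $x^+=y-\alpha_ta_tg$, and replace $z$ by $z^+=z-a_tg$.
4. Independently draw $k\in\{0,\dots,J\}$ with $\mathbb P(k\ge j)=2^{-j}$. For $0\le j\le k$, set $x_j=x^+$ and $h_j=0$. If $k<J$, set $h_{k+1}=\mathcal D_{k+1}(x^+,x_{k+1})$. If $k=J$, set $h_{J+1}=\nabla f(x^+)$.

Finally, broadcast $\hat x=\frac1{J+1}\sum_{j=0}^Jx_j$.

We now state the main result.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for every connected graph $G$ and every $0<\epsilon\le LR^2/8$,*

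$$c\left(\gamma+\frac{\Lambda}{\log m}\sqrt{\frac{LR^2}{\epsilon}}\right)\le N(G,\epsilon)\le C\left(\gamma\log^2m+\Lambda\log^{5/2}m\,\sqrt{\frac{LR^2}{\epsilon}}\right). \tag{3.5}$$

*Algorithm 1 attains the upper bound. Its selections do not depend on the data, each message carries at most two vectors, and all nodes output the same point.*

The same result holds for a prescribed sampling law, provided one node takes part in every iteration. Suppose the iterations take place in i.i.d. random sets $S_1,S_2,\dots$, where every $S_t$ contains $r$ and every node has positive probability of being in $S_t$. This covers finite-sum minimization with arbitrary sampling. It also covers the selection rule of RIPD when the drawn neighborhoods have a common node.

In this setting, let $\tau(v)$ be the least $t$ such that $S_1\cup\dots\cup S_t$ sees $v$ with probability at least $1/2$. Let $\gamma$ be the least $t$ such that this union is $V$ with probability at least $1/2$. Define $\Lambda$ by (3.1).

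**Theorem 3.2.** *For every such sampling law and $0<\epsilon\le LR^2/8$, the least worst-case expected number of iterations needed for (1.2) satisfies both bounds in (3.5).*

One might hope to replace $\Lambda$ by a quantity that involves only sets of nodes. A chain whose links are held by sets of $a$ nodes has smoothness of order $La/m$, so it has about $\sqrt{a/m}\sqrt{LR^2/\epsilon}$ relevant links. If every such set can be reached in $H\sqrt{m/a}$ iterations, counting links gives a lower bound of order at most $H\sqrt{LR^2/\epsilon}$. The next theorem shows that this can be too small by a power of $m$.

**Theorem 3.3.** *For infinitely many $m$, there are a graph $G$, a distribution $p$ supported on a clique of $G$, and a number $H\ge1$ such that*

$$\mathbb P_{i\sim p}(G_i\cap A\ne\emptyset)\ge\frac1H\sqrt{\frac{|A|}{m}}\quad\text{for all }A\subseteq V,\qquad\text{but}\qquad\Lambda\ge\tfrac13\,m^{1/200}H.$$

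We close with two families of networks. Lattices are the main test networks in [5].

**Corollary 3.1.** *The $k'\times k$ lattice with $k'\le k$ has $\Lambda=\Theta(k)$. If $k\ge16$ and $\epsilon\le LR^2/512$, every method that satisfies (1.2) and draws its nodes i.i.d. from a fixed distribution needs $\Omega(k^2\sqrt{LR^2/\epsilon})$ expected iterations.*

**Corollary 3.2.** *A connected non-bipartite $d$-regular Ramanujan graph with $d\ge3$ has*

$$\Lambda=\Omega(1+\sqrt m/d)\qquad\text{and}\qquad\Lambda=O\big((1+\sqrt m/d)\log m\big).$$

Up to logarithms, a square lattice is therefore as efficient as a server that can contact any one node directly. For small $\epsilon$, no choice of the probabilities $p_i$ comes close to this.

## 4. Complexity Analysis

### 4.1. Construction of the probes

We first show that a small index forces most nodes to lie near a single node.

**Lemma 4.1.** *Any two node sets of size at least $a>0$ are at distance at most $1+\Lambda\sqrt{m/a}$. Moreover, there is a node $r$ such that, for every $\delta\in(0,1/8]$, fewer than $\delta^2m$ nodes are farther than $4\Lambda\log m+1+\Lambda/\delta$ from $r$.*

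**Proof.** We may assume that the two sets $A,B$ are disjoint and have the same size $a'\ge a$. Let $v_i$ be $\sqrt{m/(2a')}\,e_1$ on $A$, $\sqrt{m/(2a')}\,e_2$ on $B$, and zero elsewhere. Then $\|\bar v\|=\sqrt{a'/m}$. A set that sees $v$ meets both $A$ and $B$, so $\operatorname{dist}(A,B)\le1+\tau(v)$. This proves the first claim.

In particular, sets of size at least $m/8$ are within distance $s=\lfloor4\Lambda\rfloor$. Start with $Y=V$ and repeat the following until $Y$ is empty. Choose $i\in Y$ and the least integer $k\ge0$ such that the graph balls satisfy

$$|Y\cap B(i,(k+1)s)|\le2\,|Y\cap B(i,ks)|.$$

Then $k\le\log m$. Call $Y\cap B(i,ks)$ a cluster, and remove $B(i,(k+1)s)$ from $Y$.

The clusters contain at least $m/2$ nodes in total, and their mutual distances exceed $s$. If each had fewer than $m/8$ nodes, we could divide them into two groups with at least $m/8$ nodes each, which is impossible. Hence some ball $B(r,4\Lambda\log m)$ has at least $m/8$ nodes. The second claim follows by applying the first, with $a=\delta^2m$, to this ball and the set of distant nodes. □

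**Lemma 4.2.** *For every unit family $v$ and $\sigma\in(0,1]$, there is a connected set $U\ni r$ with $|U|\le64\Lambda\log m/\sigma$ and $\operatorname{dist}(\bar v,E_{G_U}(v))\le\sigma$.*

**Proof.** Let $\theta=\|\bar v\|$. If $\theta\le\sigma$, take $U=\{r\}$. Otherwise, apply Lemma 4.1 with $\delta=\theta/8$, and obtain $v'$ from $v$ by setting the vectors at the distant nodes to zero. The Cauchy–Schwarz inequality gives $\|\bar v-\bar v'\|\le\theta/8$.

By (3.1), there is a connected set $U'$ of size at most $2\Lambda/\theta$ such that $G_{U'}$ sees $v'$. The set $G_{U'}$ must contain a node that is not distant. Adding a shortest path from $r$ to that node gives a connected set $U_0\ni r$ with

$$|U_0|\le\frac{16\Lambda\log m}{\theta},\qquad \operatorname{dist}(\bar v,E_{G_{U_0}}(v))\le\frac\theta8+\frac12\cdot\frac{9\theta}{8}\le\frac34\theta.$$

Project all the $v_i$ onto the orthogonal complement of $E_{G_{U_0}}(v)$. The result is again a unit family, so we can repeat until the mean has norm at most $\sigma$. The successive norms $\theta_k>\sigma$ satisfy $\theta_{k+1}\le\frac34\theta_k$, and hence $\sum_k1/\theta_k\le4/\sigma$. The union of the sets obtained has the required properties. □

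The set in Lemma 4.2 depends on $v$. Randomization removes this dependence.

**Lemma 4.3.** *Suppose that $w=\mathbf1$ is a probe of finite cost. Suppose also that, for every $\sigma\in(0,1]$ and every unit family $v$, some probe of cost at most $M/\sigma$ satisfies $\mathbb E\|\frac1m\sum_iw_iv_i-\bar v\|^2\le2\sigma^2$. Then, for every $\sigma\in(0,1]$, some unbiased probe has error at most $\sigma$ and cost at most $168M/\sigma$.*

**Proof.** Put $C(w)=\frac1m\mathbb E[(w-\mathbf1)(w-\mathbf1)^\top]$ and $X=[\langle v_i,v_j\rangle/m]$. Then

$$\mathbb E\Big\|\frac1m\sum_iw_iv_i-\bar v\Big\|^2=\langle C(w),X\rangle.$$

The matrices $X$ form the compact convex set $\{X\succeq0:\operatorname{tr}X\le1\}$. The matrices $C(w)$ of probes of cost at most $M/\sigma$ form a convex set, because probes can be mixed. By the minimax theorem [17],

$$\inf_w\max_X\langle C(w),X\rangle=\max_X\inf_w\langle C(w),X\rangle\le2\sigma^2.$$

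Thus error $2\sigma$ is attainable at cost $M/\sigma$.

Now let $\varepsilon_l=2^{-l}\sigma/21$. Take independent probes $w^0,\dots,w^{l_*}$, where $w^l$ has error at most $\varepsilon_l$ and cost at most $2M/\varepsilon_l$. For large $l_*$ we may take $w^{l_*}=\mathbf1$. With independent Bernoulli variables $\xi_l$ of mean $3^{-l}$, set

$$w=w^0+\sum_{l=1}^{l_*}3^l\xi_l(w^l-w^{l-1}).$$

Then $\mathbb Ew=\mathbf1$. By Minkowski's inequality, the error is at most $\varepsilon_0\big(1+3\sum_{l\ge1}(\sqrt3/2)^l\big)\le\sigma$. The cost is at most $\frac{2M}{\varepsilon_0}\big(1+\frac32\sum_{l\ge1}(2/3)^l\big)=168M/\sigma$. □

**Proof of Proposition 3.1.** Lemma 4.2 verifies the hypothesis of Lemma 4.3 with $M=128\Lambda\log m$. □

### 4.2. Convergence of Algorithm 1

At step $t$, write $D_j=f(x_j)-f(y)-\langle\nabla f(y),x_j-y\rangle$, so that $D_{-1}=0$.

**Lemma 4.4.** *Conditionally on the past, $g$ has mean $\nabla f(y)$. Moreover,*

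$$\mathbb E\|g-\nabla f(y)\|^2\le L\sum_{j=0}^J\lambda_{t,j}\,\mathbb ED_j.$$

**Proof.** Put

$$d_j=\nabla f(x_{j-1})-\nabla f(x_j),\qquad Q_j=\frac1m\sum_i\|\nabla f_i(x_{j-1})-\nabla f_i(x_j)\|^2.$$

The $j$th bracket in $g$ has conditional mean $d_j$, and $h_{J+1}=\nabla f(x_J)$. The first claim follows by telescoping.

For $1\le j\le J$, we have $\mathbb E\|h_j-d_j\|^2\le\sigma_j^2\,\mathbb EQ_j$ at every step, by induction on $t$. Indeed, $k$ is independent of the past, and there are three cases. If $k<j-1$, nothing in this inequality changes. If $k=j-1$, then $h_j$ is a fresh probe. If $k\ge j$, both sides become zero.

The brackets in $g$ are conditionally independent. The bracket with $j=0$ has conditional variance at most $\sigma_0^2Q_0$. For $j\ge1$, the conditional variance is at most $2^j(\sigma_j^2Q_j+\|h_j-d_j\|^2)$. Therefore

$$\mathbb E\|g-\nabla f(y)\|^2\le\frac1{32}\sum_j2^{-j}\,\mathbb EQ_j.$$

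Convexity and smoothness give $\frac1m\sum_i\|\nabla f_i(x_j)-\nabla f_i(y)\|^2\le2LD_j$, and so $Q_j\le4L(D_{j-1}+D_j)$. The variance is thus at most $\frac{3L}{16}\sum_j2^{-j}\,\mathbb ED_j$. Finally, $\lambda_{t,j}\ge2^{-j}/4$. □

**Lemma 4.5.** *Suppose that the conclusion of Proposition 3.1 holds, that exact gradients and broadcasts cost $O(\gamma)$, and that $\gamma\le m^{3/2}\Lambda$. Then Algorithm 1 satisfies (1.2) within the upper bound of (3.5).*

**Proof.** Write $\delta(x)=f(x)-f^*$ and

$$\Phi_t=\Gamma_t\sum_{j=0}^J\delta(x_j)+\tfrac12\|z-x^*\|^2,$$

evaluated at the start of step $t$. Put $\eta=\alpha_ta_t$ and $B=a_t/\alpha_t=\pi\Gamma_{t+1}$. By (3.3) and (3.4), $\eta\le1/L$ and $a_t^2=B\eta$. Smoothness and the unbiasedness of $g$ give

$$\mathbb E\big[B\delta(x^+)+\tfrac12\|z^+-x^*\|^2\big]\le\mathbb E\big[B\delta(y)-a_t\langle\nabla f(y),z-x^*\rangle+\tfrac12\|z-x^*\|^2+B\eta\|g-\nabla f(y)\|^2\big].$$

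Since $\alpha_t(z-y)=\sum_j\lambda_{t,j}(y-x_j)$, convexity gives

$$\alpha_t\langle\nabla f(y),z-x^*\rangle\ge\delta(y)-\sum_j\lambda_{t,j}\delta(x_j)+\sum_j\lambda_{t,j}D_j.$$

Combining these two inequalities with Lemma 4.4 yields

$$\mathbb E\big[B\delta(x^+)+\tfrac12\|z^+-x^*\|^2\big]\le\mathbb E\Big[B\sum_j\lambda_{t,j}\delta(x_j)+\tfrac12\|z-x^*\|^2\Big].$$

The point $x_j$ is replaced by $x^+$ with probability $2^{-j}$, and $B\lambda_{t,j}+\Gamma_{t+1}(1-2^{-j})=\Gamma_t$. Hence $\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t$. Since $\Phi_0\le R^2$, we obtain $\mathbb E\delta(\hat x)\le R^2/((J+1)\Gamma_T)\le\epsilon$.

We next bound $T$. If $\rho_t=2^{-J-1}$, then $\Gamma_t\le4^{J+1}\Gamma_0$ and $\Gamma_{t+1}\ge\exp(2^{-J-1})\Gamma_t$. There are $O((J+1)2^J)$ such steps. Every other step increases $\sqrt{\Gamma_t}$ by at least $1/(2(J+1)\sqrt{2L})$. Thus

$$T=O\Big((J+1)2^J+\sqrt{(J+1)LR^2/\epsilon}\Big).$$

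In expectation, one step calls $\mathcal D_j$ at most $2^{1-j}$ times and computes $2^{-J}$ exact gradients. It therefore costs $O((J+1)\Lambda\log m)$ iterations. Initialization and the final broadcast add $O(\gamma)$. The bound follows, since $J=O(\log m)$, and $2^J\Lambda\log m\le2\gamma$ unless $J=0$. □

### 4.3. A hard function on tensor powers

Fix a unit family $v$ with $\theta=\|\bar v\|\ge m^{-3}$. Call a partition of $V$ *blind* if each of its classes is a blind set or a singleton. A run has *$W$ blind stages* if it splits into $W$ consecutive, possibly empty, stages such that every exchange in stage $k$ takes place inside a class of a blind partition $\mathcal P_k$. Arbitrary exchanges, but no local steps, are allowed between stages.

We first perturb $v$. Let $s_i\in\mathbb R^2$ be $(1,0)$ for odd $i$ and $(0,1)$ for even $i$. Let $e_i$ be the standard basis of $\mathbb R^m$. The vectors

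$$\tilde v_i=3^{-1/2}(v_i,\theta s_i,\theta e_i)$$

form a unit family and a basis of their span $\mathcal H$. Write their mean as $\tilde\theta u$ with $\|u\|=1$. Then $\theta^2/3\le\tilde\theta^2\le\theta^2$. Put $q_i=\tilde v_i/\|\tilde v_i\|$ and $E_P=E_P(\tilde v)$.

If $P$ is blind, the first component shows that $\operatorname{dist}(\tilde\theta u,E_P)^2\ge\theta^2/12$. If $P$ is a singleton, the second component gives the lower bound $\theta^2/27$. In both cases,

$$\|\operatorname{proj}_{E_P}u\|^2\le26/27. \tag{4.1}$$

Let $\ell=O(\log m)$ be the least positive integer with

$$\beta:=3m^9(26/27)^\ell\le\frac1{96\ell}.$$

For an integer $W\ge1$, put $K=2W\ell$. For a word $\omega=i_1\cdots i_k$ over $V$, write $q_\omega=q_{i_1}\otimes\dots\otimes q_{i_k}$. The empty word gives the scalar 1. Given blind partitions $\mathcal P_1,\dots,\mathcal P_W$, call a word *$k$-admissible* if it is a concatenation $\omega^1\cdots\omega^k$ in which the letters of each $\omega^j$ lie in one class of $\mathcal P_j$. Empty pieces are allowed.

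The key estimate is that admissible words cannot approximate $u^{\otimes K}$, even with arbitrarily large coefficients.

**Lemma 4.6.** *If $x$ is a linear combination of tensors $q_\omega$ with $\omega$ $W$-admissible of length $K$, then*

$$\langle x,u^{\otimes K}\rangle^2\le\frac{\|x\|^2}{8(K+1)}.$$

**Proof.** *One stage.* Let $\Pi_k$ be the orthogonal projection of $\mathcal H^{\otimes\ell}$ onto $\sum_{P\in\mathcal P_k}E_P^{\otimes\ell}$, and set $\Pi_k=0$ for $k>W$. We claim that

$$\|\Pi_ku^{\otimes\ell}\|^2\le\beta. \tag{4.2}$$

Let $T_P$ be the linear map on $\mathcal H$ that fixes $\tilde v_i$ for $i\in P$ and sends the other $\tilde v_i$ to zero. For any coefficient vector $c$,

$$\Big\|\sum_{i\in P}c_i\tilde v_i\Big\|\le\sqrt m\,\|c\|,\qquad\Big\|\sum_{i\in V}c_i\tilde v_i\Big\|\ge\frac{\theta\|c\|}{\sqrt3}.$$

Hence $\|T_P\|\le\sqrt3\,m^{7/2}$. Suppose $y=\sum_{P\in\mathcal P_k}y_P$ with $y_P\in E_P^{\otimes\ell}$. The classes are disjoint, so $y_P=(T_P\otimes I)y$. By (4.1),

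$$|\langle y,u^{\otimes\ell}\rangle|\le(26/27)^{\ell/2}\sum_P\|y_P\|\le\sqrt\beta\,\|y\|.$$

This proves (4.2).

*All stages.* Divide the $K$ tensor factors into $2W$ blocks of length $\ell$. For $b\in\{0,1\}^{2W}$, put $\kappa_j=1+b_1+\dots+b_{j-1}$ and

$$\Pi^b=\bigotimes_{j=1}^{2W}\big[(1-b_j)\Pi_{\kappa_j}+b_j(I-\Pi_{\kappa_j})\big].$$

These projections sum to the identity. They are mutually orthogonal, because two strings give complementary factors at the first position where they differ.

Let $\omega=\omega^1\cdots\omega^W$ be admissible of length $K$, and suppose that $\Pi^bq_\omega\ne0$. Let $k_j$ be the index of the piece that contains the last letter of block $j$, and put $k_0=1$. We show by induction that $\kappa_{j+1}\le k_j$. This holds for $j=0$. Assume that $\kappa_j\le k_{j-1}$, and note that $k_{j-1}\le k_j$.

- If $\kappa_j<k_j$, then $\kappa_{j+1}\le\kappa_j+1\le k_j$.
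- If $\kappa_j=k_j$, then $k_{j-1}=k_j$, so block $j$ lies entirely in $\omega^{k_j}$. Its tensor is in the range of $\Pi_{\kappa_j}$, which forces $b_j=0$. Hence $\kappa_{j+1}=k_j$.

It follows that $\sum_jb_j<W$. Thus $x$ lies in the range of $\Pi=\sum_{b:\,\sum_jb_j<W}\Pi^b$. Every string in this sum has more than $W$ zeros, so (4.2) gives

$$\|\Pi u^{\otimes K}\|^2\le4^W\beta^W\le(24\ell)^{-W}\le\frac1{24\ell W}\le\frac1{8(K+1)}.\qquad\square$$

**Lemma 4.7.** *There is an absolute constant $c_0>0$ with the following property. For every $W\ge1$, there is an admissible quadratic instance of (1.1) on which every output of every run with $W$ blind stages satisfies*

$$f(\hat x_j)-f^*\ge\frac{c_0L\theta^2R^2}{(W\log m)^2}.$$

**Proof.** *The instance.* We work in $\bigoplus_{k=0}^K\mathcal H^{\otimes k}$ and write $x=(x_0,\dots,x_K)$. For $q\in\mathcal H$, let $C_q$ contract the last factor, that is, $C_q(y\otimes q')=\langle q,q'\rangle y$. Its norm is $\|q\|$, and its adjoint is $y\mapsto y\otimes q$. Put

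$$\zeta=\frac R{\sqrt{K+1}},\qquad\nu=\frac{\tilde\theta^2}{8(K+1)^2},$$

$$f_i(x)=\frac L{10}\Big[(x_0-\zeta)^2+\sum_{k=1}^K\big\|C_{q_i}x_k-\langle q_i,u\rangle x_{k-1}\big\|^2+\nu\|x\|^2\Big]. \tag{4.3}$$

The quadratic part of the bracket is at most $5\|x\|^2$, so $f_i$ is convex and $L$-smooth. At the point $x_k=\zeta u^{\otimes k}$, the bracket equals $\nu R^2$. Hence $f^*\le L\nu R^2/10$, and therefore $\|x^*\|\le R$.

*Reachable points.* Let $\omega^-$ denote $\omega$ without its last letter. The Hessian of $f_i$ maps $q_\omega$ into the span of $q_\omega$, $q_{\omega i}$, $q_{\omega^-}$ and $q_{\omega^-i}$, where words that do not exist or are longer than $K$ are omitted. Also, $\nabla f_i(0)$ is a multiple of the tensor of the empty word.

For $P\in\mathcal P_k$, consider the words $\omega\omega'$ of length at most $K$, with $\omega$ $(k-1)$-admissible and $\omega'$ a word over $P$. This set is closed under deleting the last letter and, within the length limit, under appending a letter of $P$. Its span is therefore invariant under the gradient and proximal maps of $f_i$ for every $i\in P$. By induction on $k$, this span contains $\mathcal M_i$ for all $i\in P$ throughout stage $k$. Lemma 4.6 thus applies to the last component $x_K$ of any output $x$.

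*The objective gap.* Use the Cauchy–Schwarz inequality with the weights $\|\tilde v_i\|$. Since $\frac1m\sum_i\|\tilde v_i\|q_i=\tilde\theta u$, we get

$$\frac1m\sum_i\big\|C_{q_i}x_k-\langle q_i,u\rangle x_{k-1}\big\|^2\ge\tilde\theta^2\|C_ux_k-x_{k-1}\|^2\ge\tilde\theta^2(\phi_k-\phi_{k-1})^2,$$

where $\phi_k=\langle x_k,u^{\otimes k}\rangle$. Consequently,

$$\frac{10}Lf(x)\ge\frac{\tilde\theta^2(\zeta-\phi_K)^2}{K+1}+\nu\|x_K\|^2.$$

If $\phi_K\le\zeta/2$, the first term is at least $2\nu R^2$. Otherwise, Lemma 4.6 gives $\|x_K\|^2\ge2R^2$, and the second term is at least $2\nu R^2$. In either case $f(x)-f^*\ge L\nu R^2/10$, which is the claimed bound. □

### 4.4. Proofs of the general bounds

**Proof of Theorem 3.1.** The upper bound follows from Proposition 3.1 and Lemma 4.5, since $\gamma\le m$.

For the lower bound, consider any $t\ge1$ iterations. Merge their neighborhoods whenever they overlap, and leave the other nodes as singletons. Two selected nodes with overlapping neighborhoods are at distance at most 2. Each merged class is therefore contained in $G_U$ for a connected set $U$ with $|U|\le2t-1$.

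First take $n=1$, $f_1(x)=Lx^2/2-mLRx$, and $f_i(x)=Lx^2/2$ for $i>1$. A node that no information from node 1 has reached must output 0, with gap $LR^2/2\ge4\epsilon$. By (1.2) and Markov's inequality, with probability at least $3/4$ the whole run merges $V$ into one class. Hence $N(G,\epsilon)\ge3\gamma/8$.

Next choose a unit family $v$ with $\theta\tau\ge\Lambda/2$, where $\theta=\|\bar v\|$ and $\tau=\tau(v)$. Then $\theta\ge1/(2m)\ge m^{-3}$. Put $t=\lfloor\tau/2\rfloor$, and divide the iterations into batches of length $t+1$.

Since $2t-1<\tau$, the first $t$ iterations of a batch form a blind stage. The two exchanges of its last iteration serve as boundaries between stages, and the local steps between them form one more stage. A run that does not complete $W$ batches therefore has $2W$ blind stages. Let

$$W=\Big\lfloor\frac{\sqrt{c_0}\,\theta}{4\log m}\sqrt{LR^2/\epsilon}\Big\rfloor. \tag{4.4}$$

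If $W\ge1$, Lemma 4.7 gives an instance on which every such run has gap at least $4\epsilon$. Thus $N(G,\epsilon)\ge\frac34W(t+1)\ge\frac38W\tau$. We also have $N(G,\epsilon)\ge\frac38\gamma\ge\frac38\tau$. In all cases $N(G,\epsilon)\ge\frac3{16}(W+1)\tau$, and (3.5) follows. □

**Proof of Theorem 3.2.** A unit family supported on one node can have mean of norm $m^{-1/2}$. So each node appears within $\sqrt m\Lambda$ iterations with probability at least $1/2$. Repeating this $m$ times and taking a union bound gives $\gamma\le m^{3/2}\Lambda$.

*Upper bound.* In one iteration, $r$ can send two points to the active nodes and receive their gradient differences. An exact gradient or a broadcast takes at most $2\gamma$ iterations in expectation.

Fix $v$ and $\sigma$, and sample in batches of $\lfloor\Lambda/\sigma\rfloor$ iterations. Let $\theta_k$ be the distance from $\bar v$ to the span of the vectors sampled in the first $k$ batches. If $\theta_k>\sigma$, apply (3.1) to the family projected onto the orthogonal complement of that span. This shows that $\theta_{k+1}\le\theta_k/2$ with conditional probability at least $1/2$. As $\theta_k$ is nonincreasing,

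$$\mathbb E\theta_k^2\le\sigma^2+(5/8)^k.$$

If $\sigma\ge m^{-3/2}$, then $O(\log m)$ batches make this at most $2\sigma^2$. For smaller $\sigma$, the probe $w=\mathbf1$ costs at most $2\gamma\le2\Lambda/\sigma$. Lemma 4.3 thus applies with $M=O(\Lambda\log m)$, and Lemma 4.5 gives the upper bound.

*Lower bound.* On the one-dimensional instance above, every node must have appeared before termination with probability at least $3/4$. With probability at least $1/2$, this takes at least $\gamma$ iterations. The expected number of iterations is therefore at least $\gamma/4$.

Choose $v$ with $\theta\tau\ge\Lambda/2$. Since $\tau\le\gamma\le m^{3/2}\Lambda$, we have $\theta\ge m^{-3}$. End each batch at the first iteration at which the union of its active sets sees $v$. As before, a run that does not complete $W$ batches has $2W$ blind stages. With $W$ from (4.4), the method must complete $W$ batches with probability at least $3/4$.

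The batch lengths are i.i.d., and each is at least $\tau$ with probability at least $1/2$. The first $W$ batches thus have total length at least $W\tau/2$ with probability at least $1/2$. The expected number of iterations is at least $W\tau/8$, and we conclude as in Theorem 3.1. □

## 5. Examples

### 5.1. Reaching every set quickly is not enough

**Proof of Theorem 3.3.** Let $X=\{1,2,3\}^2$. Let $\mathcal F$ consist of the three rows of $X$ and the nine pairs of points that share a column. Give each row the weight $\mu(S)=2-\sqrt2$ and each pair the weight $\mu(S)=(\sqrt2-1)/2$. The total weight is $Z=\frac32(1+\sqrt2)$.

We claim that the members of $\mathcal F$ meeting a set $A\subseteq X$ have total weight at least $\sqrt{|A|}$. If $A$ meets $a$ rows and $b$ columns, then $|A|\le ab$, and the weight is at least $a(2-\sqrt2)+b(\sqrt2-1)$.

- If $a\ge b$, this is at least $(a+b)/2\ge\sqrt{ab}$.
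- For $(a,b)=(1,2)$ and $(1,3)$, it equals $\sqrt2$ and $2\sqrt2-1>\sqrt3$, respectively.
- For $(a,b)=(2,3)$, it equals $1+\sqrt2>\sqrt5$. If $|A|=6$, all nine pairs are met, and the weight exceeds 3.

Integrating the claim over level sets and using Minkowski's inequality, we obtain, for every $\phi:X\to[0,\infty)$,

$$\sum_{S\in\mathcal F}\mu(S)\max_S\phi\ge\int_0^\infty\sqrt{|\{\phi>t\}|}\,dt\ge\|\phi\|_2. \tag{5.1}$$

Give a box $S_1\times\dots\times S_k$, with $S_l\in\mathcal F$, the weight $\prod_l\mu(S_l)$. Then the boxes meeting $A\subseteq X^k$ have total weight at least $\sqrt{|A|}$. This follows by induction on $k$, applying (5.1) to $\phi(x)=\sqrt{|A_x|}$, where $A_x$ is the fiber of $A$ over the first coordinate $x$.

The graph $G$ has a clique whose nodes are the $12^k$ boxes. It also has $s=\lceil(4/3)^k\rceil$ copies of each point of $X^k$, and each copy is adjacent exactly to the boxes containing that point. Thus $m/2\le s9^k\le m\le3\cdot12^k$.

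Let $p$ be proportional to the box weights, and put $H=(Z/3)^k$. A set containing a clique node is met with probability 1. Any other set $A$ contains copies of at least $|A|/s$ points. It is met with probability at least $Z^{-k}\sqrt{|A|/s}\ge H^{-1}\sqrt{|A|/m}$.

It remains to bound $\Lambda$. Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors at mutual angles $2\pi/3$. For the point in row $a$ and column $b$, put $\psi(a,b)=e_a\otimes u_b\in\mathbb R^6$. Then $\sum_{x\in X}\psi(x)\psi(x)^\top=\frac32I$, and the vectors on each member of $\mathcal F$ span a plane.

For $x\in X^k$, let $\psi(x)=\psi(x_1)\otimes\dots\otimes\psi(x_k)$. Assign $v_i=\psi(x)\psi(x)^\top$ to the copies of $x$, and $v_i=0$ to the clique. In the Frobenius norm this is a unit family, with

$$\bar v=\frac sm\Big(\frac32\Big)^kI_{6^k},\qquad\|\bar v\|\ge\tfrac12\,6^{-k/2}.$$

Every matrix in $E_{G_U}(v)$ has rank at most $2^k|U|$. Its squared distance from $\bar v$ is therefore at least $(1-|U|/3^k)\|\bar v\|^2$. Hence $\tau(v)\ge\frac34\,3^k$, and

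$$\frac\Lambda H\ge\frac38\Big(\frac{\sqrt6}{1+\sqrt2}\Big)^k\ge\frac13\,m^{1/200},$$

because $\sqrt6/(1+\sqrt2)>1.014>12^{1/200}$. □

### 5.2. Lattices

**Proof of Corollary 3.1.** Let $\|\bar v\|=\theta$. The average of $b=\lceil4/\theta^2\rceil$ uniformly sampled vectors has mean squared error at most $\theta^2/4$. So some set of at most $b$ nodes sees $v$. To connect these nodes, take every $\lceil k/\sqrt b\rceil$th row starting with the first, one column, and a path from each node to the nearest chosen row. This uses $O(k\sqrt b)=O(k/\theta)$ nodes, so $\Lambda=O(k)$.

Let $A$ and $B$ be the first and last $\lceil k/4\rceil$ of the $k$ columns. Each has at least $m/4$ nodes, and their distance $D$ is at least $(k-1)/2$. Lemma 4.1 and $\Lambda\ge1$ give $\Lambda=\Omega(k)$.

For i.i.d. selection we use the classical split chain [2, 16]. Put $K=\lfloor\sqrt{LR^2/(128\epsilon)}\rfloor-1\ge1$. On $\mathbb R^{K+1}$, with the constant $x_{-1}=R/\sqrt{K+1}$, consider the terms $\frac L4(x_j-x_{j-1})^2$ for $0\le j\le K$. Each node of $A$ holds the sum of the terms with even $j$, each node of $B$ holds the sum of those with odd $j$, and the other nodes hold zero.

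A point with $x_K=0$ has gap at least $LR^2/(16(K+1)^2)\ge8\epsilon$. Making $x_K$ nonzero requires $K$ successive passages of information between $A$ and $B$. These must therefore be completed with probability at least $7/8$.

After the iteration in which a passage starts, its information is within distance 2 of the source set. The passage must then select, in order, a node at distance $2l-1$ or $2l$ from the source set, for $l=2,\dots,\lfloor D/2\rfloor$. These bands are disjoint, so their probabilities $P_l$ satisfy $\sum_l1/P_l\ge(\lfloor D/2\rfloor-1)^2$. If some $P_l=0$, the method cannot succeed.

The time needed is thus at least a sum $Y$ of independent geometric variables, with $\mathbb EY=\Omega(Kk^2)$ and $\mathbb EY^2\le2(\mathbb EY)^2$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge\mathbb EY/4)\ge9/32$. Since $9/32>1/8$, the expected number of iterations is $\Omega(Kk^2)$. □

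### 5.3. Expanders

**Proof of Corollary 3.2.** For orthonormal $v_i$ we have $\|\bar v\|=m^{-1/2}$, and a set that sees $v$ has at least $3m/4$ nodes. Hence $\Lambda\ge3\sqrt m/(4(d+1))$.

For the upper bound, recall that all nontrivial adjacency eigenvalues have modulus at most $2\sqrt{d-1}$. The average of a unit family over the neighbors of a uniform node therefore has mean $\bar v$ and variance at most $4/d$. With $\theta=\|\bar v\|$, some $b=\lceil16/(d\theta^2)\rceil$ neighborhoods together see $v$. The diameter is $O(\log m)$, so $\tau(v)\le\min\{\gamma,O(b\log m)\}$. It follows that

$$\theta\tau(v)=O\Big(\log m+\sqrt{\gamma\log m/d}\Big).$$

Finally, $O(m\log m/d)$ random nodes dominate the graph with positive probability, and a dominating set can be made connected by at most tripling its size. Thus $\gamma=O(m\log m/d)$, which gives the claim. □

## 6. Conclusion

When one neighborhood communicates per iteration, smooth convex DCO requires $\gamma+\Lambda\sqrt{LR^2/\epsilon}$ iterations on every network, up to powers of $\log m$. The same formula holds for server-based sampling with any prescribed law. The leading term is determined by the cost of estimating a mean, which can exceed the cost of reaching sets of nodes by a polynomial factor.

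Several questions remain open. The two bounds in (3.5) differ by a factor $O(\log^{7/2}m)$. The lower bound is proved for linear-span methods, in a dimension exponential in the length of the chain. The probes depend only on the network, but we do not know how to compute them in polynomial time for a general graph. Finally, we have not determined the best fixed distribution $p$ on a general network, although Corollary 3.1 shows that it can be far from the best selection strategy.
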